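# How Many Neighbors Does the Leave-one-out Kernel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuda and Kawanabe derived a leave-one-out kernel from the $k$-nearest neighbor density estimate and used its empirical form for clustering. We analyze this method when $k\to\infty$ and $k/n\to0$, the range in which the estimate is consistent. If the density is continuous and positive on a compact planar support with $C^1$ boundary, the optimal 2-means partition splits off only $o(n)$ points, however well the clusters are separated. For such supports in any dimension $d\ge2$, the leading principal components of the kernel also miss the clusters. A second obstruction persists without a boundary. For uniform data on two flat tori of dimension $d\ge3$, optimal 2-means fails for $k\le c(\log n)^3/\log\log n$ and is exact for $k\ge(\log n)^3(\log\log n)^{13}$.

## 1 Introduction

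The leave-one-out (LOO) kernel of Tsuda and Kawanabe [14] compares two sample points through the changes that their removal causes in a density estimate. For regular parametric models it approaches the Fisher kernel [7], but it is also defined for nonparametric estimates. The evidence offered for the nonparametric case is a planar experiment, in which 2-means with the $k$-nearest neighbor ($k$-NN) LOO kernel separates two non-spherical clusters. We ask how far this experiment can be turned into a theorem.

Earlier work suggests that a small $k$ should suffice. The $k$-NN density estimate is consistent when $k\to\infty$ and $k/n\to0$ [9]. Nearest neighbor graphs identify separated clusters with $k$ of order $\log n$ [4, 10], and their Laplacian spectra converge on closed manifolds when $k\gg\log n$ [5]. Uneven degrees are known to damage unnormalized spectral clustering [15]. The closest negative result is that of Marin et al. [11], who showed that kernel $k$-means with a small fixed bandwidth isolates a dense region, and proposed nearest neighbor kernels as a remedy. That bias is absent here, because the degrees associated with the LOO kernel become constant in mean square (Lemma 3). We know of no earlier analysis of clustering with this kernel.

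We find two other obstructions. First, the kernel gives extra weight to points near a boundary at which the density drops to zero. This defeats optimal 2-means in the plane, and kernel principal component analysis in every dimension $d\ge2$, throughout the consistent range of $k$ (Theorem 1). Second, a few points can share an unusually wide gap after their $k$-th neighbor. This defeats optimal 2-means up to $k\asymp(\log n)^3/\log\log n$, with or without a boundary (Theorem 2). On tori of dimension at least three, the exponent 3 is sharp (Theorem 3).

Some ideas in the proofs are borrowed. The balance between a random field and a surface cost is that of Imry and Ma [6]. The eigenvalue test is the usual one for a weakly attractive potential [12]. The upper bound uses dyadic averaging as in matching theory [1], and boxes modeled on cap coverings [2].

## 2 The LOO kernel from $k$-nearest neighbors

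Let $x_1,\dots,x_n$ be independent with density $p$, in one of two settings with $d\ge2$.

- **(E)** The support $\Omega\subset\mathbb R^d$ is the closure of a bounded open set with $C^1$ boundary, and $p$ is continuous and positive on $\Omega$. The clusters are the components of $\Omega$.
- **(T)** The support $\Omega$ consists of two copies of the flat torus $\mathbb R^d/\mathbb Z^d$, farther apart than their diameter, and $p$ is uniform. The clusters are the two tori.

Except in Proposition 1, we assume $k\to\infty$ and $k/n\to0$. The *mass* of a set is the integral of $np$ over it. Positive constants $c,C$ depend only on $d$ and $p$, and "whp" means with probability tending to one. We discard events of probability $e^{-cn}$, such as a cluster receiving at most $k$ points. They do not affect the moments below, whose integrands are polynomially bounded.

**The kernel.** Let $D_k(x)$ be the distance from $x$ to the $k$-th nearest sample point, where a sample point counts as its own first neighbor. Let $c_d$ be the volume of the unit ball and put $\hat p(x)=k/(nc_dD_k(x)^d)$. Let $\hat p^{(i)}$ be the same estimate computed without $x_i$. The empirical LOO kernel of [14] is
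$$K_{ij}=\frac{4(n-1)^2}{n}\sum_{l=1}^n\left(\sqrt{\frac{\hat p^{(i)}(x_l)}{\hat p(x_l)}}-1\right)\left(\sqrt{\frac{\hat p^{(j)}(x_l)}{\hat p(x_l)}}-1\right).$$

Let $N_l$ index the $k$ nearest neighbors of $x_l$, and define
$$a_l=1-\left(\frac{D_k(x_l)}{D_{k+1}(x_l)}\right)^{d/2},\qquad w_l=2k^2a_l^2,\qquad (Pf)_l=\frac1k\sum_{i\in N_l}f_i .$$
Deleting $x_i$ replaces $D_k(x_l)$ by $D_{k+1}(x_l)$ exactly when $i\in N_l$. Hence
$$\sqrt{\hat p^{(i)}(x_l)/\hat p(x_l)}=\sqrt{n/(n-1)}\,\bigl(1-a_l\mathbf 1\{i\in N_l\}\bigr).$$
For every $f\perp\mathbf 1$ it follows that
$$f^\top Kf=2(n-1)f^\top Af,\qquad A=P^\top\mathrm{diag}(w)P. \tag{1}$$
The matrix $A$ is a weighted version of the shared neighbor similarity [8]. Its degrees are
$$\gamma_i=(A\mathbf 1)_i=\frac1k\sum_{l:\,i\in N_l}w_l.$$
We write $\bar\gamma$ for their mean and put $\Delta^2=n^{-1}\sum_i(\gamma_i-1)^2$.

**The clustering objective.** For a partition $(S,S^c)$ put $s=|S|/n$ and $f=\mathbf 1_S-s\mathbf 1$. The between-cluster sum of squares in feature space is $f^\top Kf/\|f\|^2$. Thus an *optimal 2-means partition* is a maximizer of $J(S)=f^\top Af/\|f\|^2$.

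Put $\mathrm{cut}(S)=\sum_{i\in S,\,j\notin S}A_{ij}$. Then $f^\top Af=\sum_i\gamma_if_i^2-\mathrm{cut}(S)$, which gives
$$J(S)=\bar\gamma+\frac{(1-2s)\sum_{i\in S}(\gamma_i-\bar\gamma)-\mathrm{cut}(S)}{ns(1-s)} \tag{2}$$
and
$$J(S)\le1+\frac{\Delta}{s(1-s)}. \tag{3}$$
By (1), the principal components of the kernel are the eigenvectors of the compression $A_0$ of $A$ to $\mathbf 1^\perp$.

## 3 The local behavior of the weights

Let $e_l$ be the mass of the shell around $x_l$ between the radii $D_k(x_l)$ and $D_{k+1}(x_l)$. Let $B^\pm(y)$ be the balls centered at $y$ with masses $k\pm k^{3/4}$.

**Decoupling the gaps.** Nearby points share most of their neighbors, so their gaps are dependent. We decouple them by resampling a region that lies in one neighbor ball only.

Consider a Poisson process together with finitely many fixed points, and let $B$ be a ball centered at a fixed point $y$. Order the Poisson points outside $B$ by distance from $y$. Let $g_m$ be the mass of the shell between the $m$-th and the next. Continuing the process artificially, extend these gaps to independent standard exponential variables $(g_m)_{m\in\mathbb Z}$.

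Put $\tilde e=g_{k-\#B}$, where $\#B$ counts all points in $B$. This is the gap after the $k$-th neighbor of $y$, provided that $\#B<k$ and no fixed point outside $B$ is among the first $k+1$ neighbors. Since $\#B$ is independent of $(g_m)$, the variable $\tilde e$ is standard exponential.

**Lemma 1.** *Let $V\subset B$ have Poisson mass $\lambda\ge1$, and let $\mathcal G$ be generated by $(g_m)$ and the points outside $V$. If $|\phi|\le b$ and $E\phi(\tilde e)=0$, then*
$$\|E[\phi(\tilde e)\mid\mathcal G]\|_q\le Cb\sqrt q\,\lambda^{-1/4}\qquad(q\ge2).$$

(Proof) Write $\#B=N+N'$, where $N$ counts the Poisson points in $V$, and put $\pi_j=\Pr(N=j)$. The conditional expectation equals $\sum_j\pi_j\phi(g_{k-N'-j})$. Given $N'$, its terms are independent and centered. Moreover $\sum_j\pi_j^2\le\max_j\pi_j\le C\lambda^{-1/2}$. Hoeffding's inequality gives the claim. ∎

**A local law of large numbers.** Let $z$ be a fixed interior point of $\Omega$, or an arbitrary sequence of boundary points. Define $r$ by $np(z)c_dr^d=k$ and use coordinates $\xi=(x-z)/r$. In the boundary case, rotate them so that the inward normal is the last axis. The rescaled support converges locally to $\mathbb H=\mathbb R^d$ or $\mathbb H=\{\xi_d\ge0\}$, respectively.

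Define $R(\xi)$ by $\mathrm{vol}(B(\xi,R(\xi))\cap\mathbb H)=c_d$, and put
$$\rho(\xi)=\frac{\text{fraction of the sphere }\partial B(\xi,R(\xi))\text{ lying in }\mathbb H}{\text{fraction of the ball }B(\xi,R(\xi))\text{ lying in }\mathbb H}.$$
By Chebyshev's inequality and finite bracketing, $k^{-1}\sum_l\delta_{\xi_l}$ converges in probability to $c_d^{-1}$ times Lebesgue measure on $\mathbb H$, uniformly over balls in a bounded region. In particular, $D_k(x_l)/r-R(\xi_l)\to0$ uniformly for bounded $\xi_l$.

**Lemma 2.** *We have $Ew_1^4\le C$. For every bounded measurable $h$ with compact support,*
$$\frac1k\sum_lw_lh(\xi_l)\to\frac1{c_d}\int_{\mathbb H}h\rho^{-2}\quad\text{in probability}.$$
*For interior $z$, the convergence also holds conditionally on $x_1=z$.*

(Proof) Condition on $x_l$ and on at most two other sample points. Let $U_j$ be the mass of the smallest ball around $x_l$ containing $j$ of the remaining points. Every sufficiently small sphere centered in $\Omega$ has a fraction at least $c$ in $\Omega$. Hence $a_l\le C(1-U_{k-3}/U_k)$, outside an event of probability $e^{-cn}$. The ratio has the $\mathrm{Beta}(k-3,3)$ law. Thus each conditional moment of $w_l$ is uniformly bounded.

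Now fix two sample points $x,y$ at distinct rescaled positions $\xi,\eta$ in the interior of $\mathbb H$. For almost every such pair and large $n$, no fixed point lies in $B^+\setminus B^-$ for either center. Comparing the mass of a thin shell with that of the enclosed ball gives
$$w=(1+o_p(1))\frac{e^2}{2\rho^2}$$
at each center.

In a bounded rescaled region, we may replace the remaining sample by a Poisson process of intensity $np$. The total variation error is $O(k/n)$, because $d_{TV}(\mathrm{Bin}(m,t),\mathrm{Poi}(mt))\le t$ [3].

The sets $B(\xi,R(\xi))\cap\mathbb H$ and $B(\eta,R(\eta))\cap\mathbb H$ are distinct convex bodies of equal volume. So $V=B^-(y)\setminus B^+(x)$ has mass of order $k$. The gap at $x$ equals, whp, a function of the points in $B^+(x)$. Lemma 1, with $B=B^-(y)$, therefore shows that the two gaps converge to independent standard exponential variables.

By uniform integrability, the conditional means of the two weights tend to $\rho(\xi)^{-2}$ and $\rho(\eta)^{-2}$, and their conditional covariance tends to zero. Integrate over the positions by dominated convergence. The sum in the lemma then has the stated limiting mean and vanishing variance, its diagonal terms contributing $O(1/k)$. ∎

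**Lemma 3.** *$\Delta\to0$ in probability.*

(Proof) Condition on $x_1=z$ in the interior, and fix $\varepsilon>0$. Whp, every $l$ with $|\xi_l|\le1-\varepsilon$ has $1\in N_l$.

Whp, no $l$ with $|\xi_l|\ge1+\varepsilon$ has $1\in N_l$. Indeed, the ball around $\xi_l$ passing through the origin contains a ball of radius $1+\varepsilon$ passing through the origin, and all the latter balls contain more than $k$ points. Lemma 2 now gives $\gamma_1\to1$ in probability.

By Stone's cone lemma [13], a point belongs to at most $Ck$ of the sets $N_l$. The same proof applies on a torus, using shortest lifts. Hölder's inequality gives $\sum_i\gamma_i^4\le C\sum_lw_l^4$. Thus $E\gamma_1^4\le C$, and $E\Delta^2=E(\gamma_1-1)^2\to0$. ∎

By (3) and Lemma 3, we have the following criterion.

**(∗)** *If whp some $S$ has $J(S)\ge1+c$, then every optimal partition has a part of size $o_p(n)$.*

## 4 Lower bounds

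**The boundary.** The first result covers every choice of $k$ in the consistent range.

**Theorem 1.** *Assume (E), $k\to\infty$ and $k/n\to0$.*

*(a) If $d=2$, every optimal 2-means partition has a part of size $o_p(n)$.*

*(b) For every $d\ge2$ there is $c>0$ such that, whp, $A_0$ has at least $c(n/k)^{1-1/d}$ eigenvalues exceeding $1+c$. Their unit eigenvectors have $\ell^1$ norm $o_p(\sqrt n)$, uniformly. The centered indicator of any cluster has a projection of norm $o_p(\sqrt n)$ on the span of all these eigenvectors.*

If there are at least two clusters, the centered indicator itself has norm of order $\sqrt n$.

(Proof) Take $z$ on the boundary. For a bounded, Riemann integrable $f$ with compact support, put $f_i=f(\xi_i)$. Let $\bar f(\xi)$ be the average of $f$ over $B(\xi,R(\xi))\cap\mathbb H$. Then $(Pf)_l-\bar f(\xi_l)\to0$ uniformly for bounded $\xi_l$. For large fixed $M$, Lemma 2 gives
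$$\frac{\sum_{|\xi_l|\le M}w_l(Pf)_l^2}{\sum_if_i^2}\ \to\ \Lambda(f):=\frac{\int_{\mathbb H}\rho^{-2}\bar f^2}{\int_{\mathbb H}f^2}. \tag{4}$$
The left side is a lower bound for $f^\top Af/\|f\|^2$.

At depth $y=\xi_d\ge1$ we have $R=\rho=1$. For $0<y<1$, put $t=y/R$, and let $F(t)$ be the fraction of the unit ball whose last coordinate is at most $t$. The volume of the truncated ball is $c_dR^dF(y/R)$, so
$$y=tF^{-1/d},\qquad\rho=1-\frac{tF'}{dF}<1,\qquad\frac{dy}{dt}=F^{-1/d}\rho. \tag{5}$$
In particular, $\beta:=\int_0^1(\rho^{-2}-1)\,dy$ is positive.

*Part (a).* Let $f$ be the indicator of $\{|\xi_1|\le T,\ |\xi_2|\le3\}$. Away from the two ends of this strip, $\bar f=1$ for $0\le y\le2$ and $\bar f=F(3-y)$ for $2\le y\le4$. Consequently, as $T\to\infty$,
$$\Lambda(f)\to1+\frac{\beta-\kappa}3,\qquad\kappa=\int_{-1}^1F(1-F)\,dt .$$
We show that $\beta>\kappa$. In the plane,
$$F(t)=\frac12+\frac{t\sqrt{1-t^2}+\arcsin t}{\pi}.$$
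Two integrations by parts give
$$\kappa=\frac8{3\pi^2}\int_{-1}^1(1-t^2)^2dt=\frac{128}{45\pi^2}<0.2883.$$
By (5), $\int_0^1F^{-1/2}\rho\,dt=1$ and $\int_0^1F^{-1/2}\rho^{-1}dt=1+\beta$. The Cauchy–Schwarz inequality yields
$$1+\beta\ge\Bigl(\int_0^1F^{-1/2}dt\Bigr)^2.$$
The function $F$ is concave on $[0,1]$, so $F^{-1/2}$ is convex and the midpoint rule bounds its integral from below. Since $F(1/4)<0.6575$ and $F(3/4)<0.9279$,
$$\int_0^1F^{-1/2}dt>\frac{1.2332+1.0381}2>1.1356.$$
Thus $\beta>0.2895>\kappa$.

Fix $T$ with $\Lambda(f)>1$, and let $S=\{i:f_i=1\}$. Its size is of order $k$, so $s^2\mathbf 1^\top A\mathbf 1=O_p(k^2/n)=o_p(k)$. Centering is therefore negligible, and (4) gives $J(S)\ge\Lambda(f)-o_p(1)$. Apply (∗).

*Part (b).* Let $f(\xi)=\psi(\xi/T)$, where $\psi$ is smooth and compactly supported, with $\psi(0)\ne0$. We have $\bar f-f=O(T^{-2})$ at depth at least one, by symmetry, and $\bar f-f=O(T^{-1})$ in the remaining layer. Hence
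$$\int_{\mathbb H}\rho^{-2}\bar f^2-\int_{\mathbb H}f^2=\beta T^{d-1}\int_{\partial\mathbb H}\psi^2+O(T^{d-2}).$$
Fix $T$ so large that $\Lambda(f)>1+2c$ for some $c>0$.

Call a boundary point *good* if the quotient in (4) exceeds $1+c$ and $D_k(x_l)\le2r$ whenever $|\xi_l|\le M$. Lemma 2 allows arbitrary sequences of boundary points, so the probability of being good tends to one uniformly.

Choose $m\asymp(n/k)^{1-1/d}$ boundary points whose rescaled neighborhoods of radius $M+2$ are disjoint. By Markov's inequality, at least half are good whp. Their test vectors have disjoint supports, and each truncated sum in (4) sees only its own vector. Thus $f^\top Af>(1+c)\|f\|^2$ for every nonzero vector in their span. Intersecting this span with $\mathbf 1^\perp$ costs at most one dimension. The min–max principle gives the eigenvalue count.

If $f$ is a unit eigenvector of $A_0$ with eigenvalue $\lambda$, then
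$$Af=\lambda f+n^{-1}\bigl((\gamma-\mathbf 1)^\top f\bigr)\mathbf 1.$$
Since $A$ has nonnegative entries,
$$\lambda\|f\|_1\le\sum_i\gamma_i|f_i|+\sqrt n\Delta\le\|f\|_1+2\sqrt n\Delta .$$
For $\lambda>1+c$, this gives $\|f\|_1\le2\sqrt n\Delta/c$.

Finally, whp no $N_l$ meets two clusters. The centered indicator $\chi$ of a cluster then satisfies $(A\chi)_i=\gamma_i\chi_i$, so $\|A_0\chi-\chi\|\le\sqrt n\Delta$. Its projection on the eigenvectors in question has norm at most $\sqrt n\Delta/c$. Lemma 3 completes the proof. ∎

The condition $k/n\to0$ cannot be dropped from part (a).

**Proposition 1.** *In (E), suppose there are two clusters of probability $1/2$, farther apart than their diameters. Let $0<\eta\le1/20$ and $k=\lfloor(1-\eta/2)n/2\rfloor$. Then whp every optimal partition misclassifies at most $9\eta n$ points.*

(Proof) Whp both cluster sizes lie in $(k,k/(1-\eta)]$, so no $N_l$ meets both clusters. Up to translation and scaling, the feature vectors are $(\sqrt{w_l}\,\mathbf 1\{i\in N_l\})_l$. Put $W=\sum_lw_l$. The true partition has within-cluster sum of squares at most $\eta kW$, and its two means are at squared distance at least $(1-\eta)^2W$.

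For each point, compare its true mean with its center in an optimal partition. By the triangle inequality, these squared distances sum to at most $4\eta kW$. So at most $16\eta k/(1-\eta)^2<\min(k,9\eta n)$ points have their center at least half the distance between the means away from their true mean. The other points include members of both clusters, and two of them from different clusters cannot share a center. They are therefore classified correctly, up to exchanging the labels. ∎

**Wide gaps.** The second obstruction needs no boundary.

**Theorem 2.** *In either setting and for every $d\ge2$, there is $c>0$ with the following property. If $k\to\infty$ and $k\le c(\log n)^3/\log\log n$, every optimal 2-means partition has a part of size $o_p(n)$.*

(Proof) Put $L=\log n$. For a small constant $\varepsilon$, set
$$t=\min(k,\varepsilon L),\qquad \tau=t/k,\qquad j=\min\bigl(\lfloor k/2\rfloor,\lfloor\varepsilon L/\log L\rfloor\bigr).$$
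Choose at least $cn/k$ balls $B(z,r_z)$ of mass $k$ whose doubles are disjoint and lie in $\Omega$. For each ball, consider the event that

- $B(z,r_z)$ contains exactly $k$ points;
- at least $j$ of them lie in $B(z,\tau r_z/4)$;
- the shell between the radii $r_z$ and $(1+\tau)r_z$ is empty.

For a Poisson process of intensity $np$, these events are independent across the balls. Each has probability at least $ck^{-1/2}(c\tau^d)^je^{-Ct}$. Since $\tau\ge1/k$ and $\log k\le3\log L$, this is at least $n^{-1/2}$ for small $\varepsilon$. Thus none occurs with probability at most $\exp(-c\sqrt n/k)$. Conditioning on a total of $n$ points multiplies this bound by at most $C\sqrt n$.

So whp one event occurs. Let $S$ consist of its $k$ points. For each $x_l$ in the small central ball,
$$N_l=S,\qquad D_k(x_l)\le(1+\tau/4)r_z,\qquad D_{k+1}(x_l)\ge(1+3\tau/4)r_z.$$
Therefore $a_l\ge2\tau/7$ and $w_l\ge t^2/7$. These points alone give $J(S)\ge jt^2/(8k)$ for large $n$.

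If $k\le\varepsilon L$, this bound tends to infinity. Otherwise it is at least $\varepsilon^3L^3/(16k\log L)$, which exceeds 2 when the constant in the theorem is small. Apply (∗). ∎

## 5 A matching upper bound

**Theorem 3.** *Assume (T) with $d\ge3$. If $k\ge(\log n)^3(\log\log n)^{13}$ and $k/n\to0$, then whp the two tori form the unique optimal 2-means partition.*

We prove the probability estimates for a Poisson process of intensity $np$, with total failure probability $O(n^{-2})$. Conditioning on $n$ points then costs only a factor $C\sqrt n$. Put
$$L=\log n,\qquad b=(\log k)^2,\qquad v=bk^{-1/6}.$$
The hypothesis gives $v\sqrt L\to0$ and $5L\le k^{1/3}$ for large $n$. Let $r$ be the radius of a ball of mass $k$.

**Cells and boxes.** Divide each torus into equal dyadic cubes, called *cells*, with diameter between $r/40$ and $r/20$. Each cell has mass of order $k$. In a cell, use coordinates $\xi=(\xi',\xi_d)$ scaled by $r$, with the origin at a corner. Put
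$$\delta=k^{-2/(3(d+1))},\qquad H(\xi)=\xi_d+|\xi'|^2.$$
A *box* is the part of the cell where $\xi'$ lies in a given grid cube of side $\sqrt\delta$ and $H$ lies in a given interval $[m\delta,(m+1)\delta)$. A cell has $O(k^{1/3})$ boxes, each of mass $O(k^{2/3})$.

Let $\mathcal T$ be the event that the following three conditions hold.

1. For every ball $B$ of radius at most $2r$ and every cell $Q$, the counts in $B$ and $B\cap Q$ differ from their masses by at most $k^{3/4}/2$.
2. Every box contains at most $Ck^{2/3}$ points.
3. Every ball of radius $rk^{-1/2}$ contains at most $k^{1/3}$ points.

The balls in condition 3 have mass $O(k^{-1/2})$. Poisson tail bounds, applied to nets of balls of size polynomial in $n$, give $\Pr(\mathcal T^c)\le Ce^{-k^{1/3}}$.

**Lemma 4.** *Let $Q$ be a cell, $h:Q\to[0,1]$ a deterministic measurable function, and $2\le q\le k^{1/3}$. With probability at least $1-Ce^{-q}$,*
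$$\Bigl|\sum_{x_l\in Q}h(x_l)(w_l-1)\Bigr|\le Ckv\sqrt q .$$

(Proof) Condition on the points in $Q$. We may assume that their total count and their box counts satisfy conditions 1 and 2. They all lie in $B^-(x_l)$ for each $x_l\in Q$, and the process outside $Q$ is still Poisson.

Put $t_0=24\log k$. Let $\phi(e)$ be $\min(e,t_0)^2/2$ minus its mean under the standard exponential law. That mean is $1-O(1/k)$, and $|\phi|\le Cb$. On $\mathcal T$ we have $w_l=(1+O(k^{-1/4}))e_l^2/2$, so
$$w_l-1=\phi(e_l)+O(bk^{-1/4})+O(e_l^2\mathbf 1\{e_l>t_0\}). \tag{6}$$
The middle terms sum to $O(kv)$.

*Moderate gaps.* Split the boxes into $3^d$ classes according to their indices modulo 3. Within a class, form groups containing at most one point from each box. This partitions the points of $Q$ into $O(k^{2/3})$ groups of size $O(k^{1/3})$. Order each group by increasing $H$.

If $\zeta$ precedes $\xi$ in a group, then either $H(\xi)-H(\zeta)\ge2\delta$ or $|\xi'-\zeta'|\ge2\sqrt\delta$. Hence
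$$\langle(2\xi',1),\xi-\zeta\rangle=H(\xi)-H(\zeta)+|\xi'-\zeta'|^2\ge2\delta .$$
So $\xi$ lies at least $\delta$ beyond all its predecessors in the unit direction $\theta$ of $(2\xi',1)$.

The rescaled radii of $B^\pm$ are $1+O(k^{-1/4})=1+o(\delta)$. Therefore the cap
$$V=\{\omega\in B^-(\xi):\langle\theta,\omega-\xi\rangle>1-\delta/2\}$$
misses $Q$ and every preceding ball $B^+(\zeta)$. Its mass is at least $ck\delta^{(d+1)/2}=ck^{2/3}$.

For the $a$-th point of a group, let $X_a=\phi(e_a)$ if $\#B^-<k<\#B^+$, and let $X_a=0$ otherwise. This variable is measurable with respect to the σ-field $\mathcal F_a$ generated by the points in the first $a$ balls $B^+$. It differs from $\phi(\tilde e_a)$ with probability at most $Ce^{-c\sqrt k}$. Since $q\le k^{1/3}$, Lemma 1 gives
$$\|E[X_a\mid\mathcal F_{a-1}]\|_q\le Cb\sqrt q\,k^{-1/6}.$$
Azuma's inequality bounds the $L^q$ norm of $\sum_ah(x_a)(X_a-E[X_a\mid\mathcal F_{a-1}])$ by $Cb\sqrt q\,k^{1/6}$. The sum of the conditional means satisfies the same bound.

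Summing over the groups gives $L^q$ norm at most $Cb\sqrt q\,k^{5/6}=Ckv\sqrt q$. Markov's inequality now controls the first terms of (6), because $X_a=\phi(e_a)$ on $\mathcal T$.

*Large gaps.* Let $t\le k$ be a dyadic multiple of $t_0$. On $\mathcal T$, a point with $e_l>t$ is the center of an empty shell of mass $t/2$ whose inner ball has integer mass in $[k/2,2k]$. Such a shell avoids $Q$ and has thickness $O(tr/k)$.

Two such shells with centers at distance $u$ overlap in mass at most $Ct^2r/(ku)$. Indeed, on each sphere in the first shell, membership in the second confines the cosine of the polar angle to an interval of length $Ctr/(ku)$. This cosine has bounded density because $d\ge3$.

Consequently, $m$ shells with centers separated by $u=C_1mtr/k$ have a union of mass at least $mt/4$, if $C_1$ is large. There are at most $k^{3m}$ choices of centers and radii. The probability that some choice is empty is at most $k^{3m}e^{-mt/4}\le e^{-mt/8}$.

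Put $q_1=q+\log k$ and $m=\lceil8q_1/t\rceil$, and take a union bound over $t$. Outside an event of probability $e^{-q}$, on $\mathcal T$ a maximal $u$-separated subset of $\{x_l\in Q:e_l>t\}$ has fewer than $8q_1/t$ points. In particular, it is empty for $t\ge8q_1$. For smaller $t$, we have $u\le rk^{-1/2}$, so condition 3 shows that at most $8q_1k^{1/3}/t$ points have $e_l>t$. Summing over dyadic $t$ gives
$$\sum_{x_l\in Q}e_l^2\mathbf 1\{e_l>t_0\}\le Cq_1^2k^{1/3}\le Ckv\sqrt q .\qquad∎$$

(Proof of Theorem 3) We bound the degree term in (2) by a small multiple of the cut.

*Step 1: single degrees.* Fix a small $\varepsilon>0$. Apply Lemma 4 with $q=5L$ to all cells, taking $h=1$. Apply it also to the indicators of balls of radii $(1\pm2\varepsilon)r$ centered on an $\varepsilon r$-net. On $\mathcal T$, the set $\{x_l:i\in N_l\}$ lies between two of these balls. We obtain
$$\sum_{x_l\in Q}w_l\ge ck\ \text{ for all }Q,\qquad\max_i|\gamma_i-1|\le C\varepsilon. \tag{7}$$

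*Step 2: block averages.* Put $Z_Q=\sum_{x_i\in Q}(\gamma_i-1)$ and $h(x)=\mathrm{mass}(B(x,r)\cap Q)/k$. On $\mathcal T$,
$$|\{i\in N_l:x_i\in Q\}|/k=h(x_l)+O(k^{-1/4}),$$
and both the left side and $h(x_l)$ vanish when $x_l$ is farther than $2r$ from $Q$. Condition 1 and Fubini's theorem also give $\sum_lh(x_l)=\#Q+O(k^{3/4})$. Applying Lemma 4 to the boundedly many nearby cells yields
$$\Pr(|Z_Q|>Ckv\sqrt q)\le Ce^{-q}\qquad(2\le q\le5L).$$

Modify $Z_Q$ by dropping the weights $w_l$ for which $D_{k+1}(x_l)>2r$, and then setting it to zero if its absolute value exceeds $Ckv\sqrt{5L}$. With probability $1-O(n^{-4})$, this changes no $Z_Q$. The modified variables are identically distributed and sub-Gaussian with parameter $Ckv$. Each depends only on points within $4r$ of its cell, so they split into boundedly many classes of independent variables.

It follows that, simultaneously for all dyadic blocks of $\sigma^d$ cells, the block average of $Z_Q$ is within $Ckv\sqrt L\,\sigma^{-d/2}$ of a common constant. The same holds for the Poisson counts $\#Q$, with their own common mean.

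Let $\bar\gamma_a$ be the mean degree on torus $a$, and put $Y_Q=Z_Q-(\bar\gamma_a-1)\#Q$ for its cells. These variables sum to zero on each torus. Comparing each block with the whole torus, and the two tori with each other, gives
$$|\text{block average of }Y|\le Ckv\sqrt L\,\sigma^{-d/2},\qquad|\bar\gamma_1-\bar\gamma_2|\le Cv\sqrt L\,r^{d/2}=o(r). \tag{8}$$
The rest of the proof is deterministic, and we condition on a total of $n$ points. Each torus then holds $n/2+o(n)$ of them.

*Step 3: arbitrary subsets of a torus.* Let $S$ be a subset of the $n_a$ points on torus $a$, and let $u_Q$ be the fraction of the points of $Q$ that belong to $S$. Write $\mathrm{TV}(u)=\sum|u_Q-u_{Q'}|$, with the sum over adjacent cells.

If $x_i,x_j$ lie in the same cell or in adjacent cells, both are neighbors of every point in the cell of $x_i$. So (7) gives $A_{ij}\ge c/k$, and
$$\mathrm{cut}(S)\ge ck\Bigl(\sum_Qu_Q(1-u_Q)+\mathrm{TV}(u)\Bigr). \tag{9}$$
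By (7) and (9), the sum $\sum_{i\in S}(\gamma_i-\bar\gamma_a)$ differs from $\sum_Qu_QY_Q$ by at most $C\varepsilon\,\mathrm{cut}(S)$.

Let $u^{(\sigma)}$ be the average of $u$ over dyadic blocks of side $\sigma$ cells. The discrete $L^1$ Poincaré inequality on cubes gives $\|u^{(\sigma)}-u^{(2\sigma)}\|_1\le C\sigma\,\mathrm{TV}(u)$. Telescoping and using (8),
$$\Bigl|\sum_Qu_QY_Q\Bigr|\le Ckv\sqrt L\,\mathrm{TV}(u)\sum_{\sigma\text{ dyadic}}\sigma^{1-d/2}=o(1)\,\mathrm{cut}(S),$$
since $d\ge3$. For small $\varepsilon$ and large $n$, therefore,
$$\Bigl|\sum_{i\in S}(\gamma_i-\bar\gamma_a)\Bigr|\le\tfrac12\mathrm{cut}(S). \tag{10}$$

On the whole torus, the Poincaré inequality gives $\|u-\bar u\|_1\le Cr^{-1}\mathrm{TV}(u)$, where $\bar u$ is the mean of $u$. If $\bar u\le1/2$, then $\sum u_Q\le2\sum u_Q(1-u_Q)+2\|u-\bar u\|_1$. Taking complements when necessary, (9) yields
$$\mathrm{cut}(S)\ge cr\min(|S|,n_a-|S|). \tag{11}$$

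*Step 4: comparison with the true partition.* Let $T_1,T_2$ be the samples on the two tori. For any partition $(S,S^c)$, put $S_a=S\cap T_a$ and $m=\sum_a\min(|S_a|,n_a-|S_a|)$. No neighbor set meets both tori. Thus (2), (10) and (11) give
$$J(S)\le\bar\gamma+(\bar\gamma_1-\bar\gamma_2)\Phi(S)-\frac{crm}{ns(1-s)},\qquad\Phi(S)=\frac{(1-2s)(n_2|S_1|-n_1|S_2|)}{n^2s(1-s)},$$
with equality at $S=T_1$.

We claim that
$$|\Phi(S)-\Phi(T_1)|\le\frac{Cm}{ns(1-s)}.$$
The function $\Phi$ is invariant under complementation and satisfies $|\Phi|\le2$. This proves the claim if $m\ge n/8$ or $m=\min(|S|,|S^c|)$. Otherwise $S$ or its complement differs from $T_1$ in $m<n/8$ points. In that range $s\in[1/4,3/4]$, and $\Phi$ is a Lipschitz function of $(|S_1|/n,|S_2|/n)$. The claim follows.

Since $\bar\gamma_1-\bar\gamma_2=o(r)$ by (8), we have $J(S)<J(T_1)$ whenever $m\ge1$. The only partition with $m=0$ is the true one. ∎

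## 6 Conclusion

For planar densities of type (E), no consistent choice of $k$ lets optimal 2-means with the LOO kernel recover the clusters. On two flat tori of dimension at least three, the required number of neighbors is $(\log n)^3$ up to powers of $\log\log n$, whereas order $\log n$ suffices for the neighbor graph itself. These results are asymptotic and concern the global optimum, so they do not contradict a successful run of Lloyd's algorithm on a small sample.

Several questions remain open. We have not closed the $\log\log n$ gap between Theorems 2 and 3, or proved an upper bound on two-dimensional tori. For supports with a boundary in dimension $d\ge3$, we have not decided whether exact 2-means can succeed with $k=o(n)$, although the leading principal components fail. Densities that decay continuously to zero would require a separate boundary analysis.

## References

1. M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.
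2. I. Bárány and D.G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.
3. A.D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480, 1984.
4. M.R. Brito, E.L. Chávez, A.J. Quiroz, and J.E. Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. *Statist. Probab. Lett.*, 35:33–42, 1997.
5. J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and $k$-NN graphs. *Appl. Comput. Harmon. Anal.*, 60:123–175, 2022.
6. Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35:1399–1401, 1975.
7. T.S. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. In *NIPS 11*, pages 487–493. MIT Press, 1999.
8. R.A. Jarvis and E.A. Patrick. Clustering using a similarity measure based on shared near neighbors. *IEEE Trans. Computers*, C-22:1025–1034, 1973.
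9. D.O. Loftsgaarden and C.P. Quesenberry. A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.*, 36:1049–1051, 1965.
10. M. Maier, M. Hein, and U. von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.*, 410:1749–1764, 2009.
11. D. Marin, M. Tang, I. Ben Ayed, and Y. Boykov. Kernel clustering: density biases and solutions. *IEEE Trans. Pattern Anal. Mach. Intell.*, 41:136–147, 2019.
12. B. Simon. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Physics*, 97:279–288, 1976.
13. C.J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–645, 1977.
14. K. Tsuda and M. Kawanabe. The leave-one-out kernel. In *Proceedings of ICANN 2002*. Springer, 2002.
15. U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 36:555–586, 2008.
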